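# A Sharp Feedback Threshold for Language Emergence with Sequential Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In simulations by Shearer (2025), two sequential reinforcement learners with Bayesian interpretation reach the same optimal language without ever being told whether a message was understood. We determine when this happens, and how much feedback is needed when it does not. There are $N$ meanings and $N$ signals, scanned in a common order, and each agent has its own meaning probabilities. A round is checked with probability $\varepsilon$, and a checked misunderstanding is not reinforced. For any finite community we compute a number $\varepsilon^*$ such that a shared optimal language has positive probability exactly when $\varepsilon>\varepsilon^*$, and we find the exponent of the error rate. For two agents the probability is 1 above the threshold, provided that the parameters are generic, or the meaning probabilities are equal, or $\varepsilon\in\{0,1\}$. Without feedback, agents almost surely succeed if they all give the meanings the same strict frequency ranking, and almost surely fail otherwise. With full feedback, a sequential sender and a Bayesian receiver almost surely solve every $N\times N$ Lewis game. A uniformly mixing community of any finite size with equiprobable meanings almost surely succeeds for every $0<\varepsilon<1$.

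**Keywords:** Lewis Signaling Game; Reinforcement Learning; Feedback; Bayesian Interpretation; Language Emergence

## Introduction

In a Lewis signaling game (LSG), a sender observes one of $N$ states and chooses one of $N$ signals, from which a receiver tries to recover the state (Lewis, 1969). An optimal *signaling system* pairs states with signals one to one. Which simple learning rules are sure to find one (Skyrms, 2010)?

Ordinary urn reinforcement does so with two equiprobable states (Argiento, Pemantle, Skyrms, & Volkov, 2009). In larger games it has suboptimal limits with positive probability (Hu, Skyrms, & Tarrès, 2011). Forgetting helps in simulations (Barrett & Zollman, 2009), and a rule that never departs from its first success always works (Catteeuw & Manderick, 2014).

Shearer (2025) proposed *sequential reinforcement learning* (SRL), in which a speaker considers the signals one at a time and accepts or rejects each. His Model B uses SRL for both players of an LSG. The theorems in his appendix concern Model B and assume that its urn proportions converge to 0 or 1.

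### Learning without feedback

These models tell the players the outcome of every round, which rarely happens in conversation. The role of feedback has been studied in language games by Vogt and Coumans (2003) and Baronchelli (2011). Spike, Stadler, Kirby, and Smith (2017) list the transmission of referential information among the requirements for emergence. Blythe and Fisch (2025) let hearers reinforce their own interpretations, and find thresholds for the onset of communication in separate regimes with and without feedback. Wechsler, Shearer, and Erk (2025) prove that a form reinforced by habit, in a community with one shared state of learning, comes to express the most probable meaning.

Shearer's Model C is the closest work to ours. Two agents with separate states of learning reinforce whatever they say and whatever they believe they have heard. In simulations with three meanings and close meaning probabilities, they typically reach the same signaling system. He leaves occasional reinforcement of real understanding to future work.

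We add such feedback to Model C, obtaining a family of models that runs from no feedback to the LSG, and locate the point in this family where a shared language becomes possible.

## Sequential learning with occasional feedback

There are $N\ge2$ meanings $i$, $N$ signals $j$ and $m\ge2$ agents $a$. Agent $a$ has a *prior* $p^a$ on meanings, with all entries positive. It keeps one urn per signal, and urn $j$ holds $c^a_{ij}$ balls of meaning $i$. The initial counts are arbitrary positive numbers. Put

$$C^a_j=\sum_i c^a_{ij},\qquad x^a_{ij}=\frac{c^a_{ij}}{C^a_j},\qquad U^a_{ij}=\prod_{l<j}(1-x^a_{il}).$$

The matrix $x^a$ is the agent's *lexicon*.

**Meeting.** In each round, independently of the past, $a$ speaks to $b\ne a$ with probability $w_{ab}$. These probabilities may differ between odd and even rounds. Every agent must belong to some pair of positive probability. This covers two alternating agents, a fixed sender and receiver, and networks.

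**Speaking.** The speaker draws a meaning $i$ from its prior. It samples its urns in the order $1,\dots,N$, with replacement, and sends the first signal whose urn yields $i$. If none does, the round ends. The probability of sending $j$, and the law of the meaning given $j$, are

$$P^a_j=\sum_i p^a_iU^a_{ij}x^a_{ij},\qquad u^a_{ij}=\frac{p^a_iU^a_{ij}x^a_{ij}}{P^a_j}.\tag{1}$$

**Hearing.** The hearer $b$ guesses meaning $k$ with probability $u^b_{kj}$. This is Bayes' rule with the hearer's own prior and production probabilities, which is how we read the verbal description of Model C.

**Learning.** The round is *checked* with probability $\varepsilon\in[0,1]$. If it is checked and $k\neq i$, nothing changes. Otherwise the speaker adds a ball $i$ to its urn $j$, and the hearer adds a ball $k$ to its urn $j$. We write $h=1-\varepsilon$.

Two alternating agents with $\varepsilon=0$ are Model C. A fixed speaker and hearer with $\varepsilon=1$ play an LSG in which only successes are reinforced.

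For a permutation $\sigma$, let $E_\sigma$ be the event that $x^a_{\sigma(j)j}\to1$ for all $a$ and $j$. We say that *a language emerges* if some $E_\sigma$ occurs.

## Theoretical results

Formal statements and proofs are in the appendix. They hold for all positive initial counts.

### The threshold

Define

$$r(\sigma)=\max_a\,\max_{j<l}\frac{p^a_{\sigma(l)}}{p^a_{\sigma(j)}},\qquad r^*=\min_\sigma r(\sigma),\qquad \varepsilon^*=1-\frac1{r^*}.\tag{2}$$

The language $\sigma$ has positive probability exactly when $h\,r(\sigma)<1$ (Theorem 1). So emergence is possible exactly when $\varepsilon>\varepsilon^*$, whatever the network. The threshold is always below 1 and may be negative. When $\sigma$ emerges, the error rate at round $n$ is $n^{-\gamma+o(1)}$, where $\gamma=1-h\,r(\sigma)$.

For two agents with priors $p$ and $q$,

$$r^*=\max_{i\ne k}\ \min\Big(\frac{p_i}{p_k},\frac{q_k}{q_i}\Big).\tag{3}$$

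The threshold is thus set by the pair of meanings on whose relative frequency the agents most firmly disagree.

Call $(p,q,\varepsilon)$ *generic* if $p_i\notin\{p_k,hp_k\}$ and $q_i\notin\{q_k,hq_k\}$ for all $i\ne k$. For priors without ties this excludes finitely many $\varepsilon$. If the parameters are generic, or $p=q$, or $\varepsilon\in\{0,1\}$, then Theorems 1 and 3 give a zero–one law:

$$\mathbb P(\text{a language emerges})=\begin{cases}1,&\varepsilon>\varepsilon^*,\\0,&\varepsilon\le\varepsilon^*.\end{cases}$$

Below the threshold, in the generic case, each agent still converges to a one-to-one lexicon, but the two lexicons differ.

For example, $p=(.5,.3,.2)$ and $q=(.3,.5,.2)$ give $\varepsilon^*=2/5$. The agents almost surely fail if $\varepsilon\le2/5$. They almost surely succeed at every larger $\varepsilon$, except possibly the nongeneric value $3/5$.

### No feedback

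At $\varepsilon=0$, on any network, a language emerges almost surely if all agents have the same strict ranking of meanings. Otherwise it almost surely does not (Theorems 1 and 2). When it emerges, signal $j$ names the $j$th most frequent meaning.

The priors in Shearer's Figure 1, $(.50,.30,.20)$ and $(.55,.30,.15)$, therefore succeed, with error $n^{-1/3+o(1)}$. The closer priors $(.41,.40,.19)$ and $(.40,.41,.19)$ fail. The reason is that, without feedback, the ball added to an agent's urn $j$ has law $u^a_{\cdot j}$ whoever spoke. The partner affects only when it is added.

Some such limitation is unavoidable. Consider any two learners who exchange nothing but signals, and suppose that renaming the meanings in a learner's prior merely renames them in its behavior. A run with priors $(p,\pi q)$ then has the law of a run with $(p,q)$ in which the second agent's meanings are renamed by $\pi$. In a given run, at most one $\pi$ makes two one-to-one lexicons agree. Hence the success probabilities of the $N!$ problems $(p,\pi q)$ sum to at most 1. For priors without ties, Model C with equal initial counts attains this bound.

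### Full feedback

At $\varepsilon=1$, an SRL sender and a Bayesian receiver almost surely reach a signaling system in every $N\times N$ LSG, with error $n^{-1+o(1)}$. The state probabilities are arbitrary, the receiver need not know them, and convergence is not assumed. If two agents do share a prior, every $\varepsilon>0$ suffices, even when meanings are tied.

### Communities

Suppose meanings are equiprobable and all ordered pairs meet equally often. Without feedback, no language emerges. For every $0<\varepsilon<1$, the whole community almost surely adopts a single optimal language, with error $n^{-\varepsilon+o(1)}$ (Theorems 1 and 4).

### No agreed order of signals

Two agents need not share a scanning order in advance. Let each scan the signals already uttered, in order of first utterance, and then the unused signals in any private order.

While only $J<N$ signals have been used, $\sum_i\prod_{l\le J}(1-x^a_{il})\ge N-J\ge1$. So the speaker reaches an unused urn with probability at least $\min_ip^a_i$. That urn still holds its initial counts, so a new signal is uttered with probability bounded below.

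All signals are therefore in use after an almost surely finite stopping time. From then on the process is our model with relabeled signals, and the zero–one law applies unchanged.

## Conclusion

Agreement without feedback in Model C comes from a common ranking of meanings. When rankings conflict, habit defends each agent's own reading of a signal, and (2) gives the exact amount of feedback needed to overcome it.

Some cases remain open. Above the threshold we prove only positive probability for communities outside Theorems 2 and 4, and for two agents with nongeneric parameters, unequal priors and $0<\varepsilon<1$. Our receiver differs from that of Model B, whose unconditional convergence we do not settle. We also do not treat Shearer's Model D, in which scanning orders are redrawn at every utterance.

## Appendix: Theorems and proofs

Let $\mathcal F_n$ be the history of the first $n$ rounds. The symbols $\kappa,\delta$ denote positive constants that may change from line to line. In pathwise estimates they, and the constants in $O(\cdot)$, may be random. We use two standard facts (Hall & Heyde, 1980, Chapter 2).

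- A square-integrable martingale converges a.s. on the event that its conditional variances are summable.
- If $X_n$ is adapted, nonnegative and bounded, then a.s. $\sum_{t\le n}X_t=(1+o(1))\sum_{t\le n}\mathbb E[X_t\mid\mathcal F_{t-1}]+O(1)$.

Adding the cases where $a$ speaks and where $a$ hears, the probability that $c^a_{ij}$ increases in the next round is

$$\pi^a_{ij}=u^a_{ij}\sum_{b\ne a}\big(w_{ab}P^a_j+w_{ba}P^b_j\big)\big(h+\varepsilon u^b_{ij}\big).\tag{4}$$

Hence the growth rate per ball is

$$g^a_{ij}:=\frac{\pi^a_{ij}}{c^a_{ij}}=\mu^a_j\,\phi^a_{ij},\qquad \phi^a_{ij}=p^a_iU^a_{ij}\big(h+\varepsilon v^a_{ij}\big).\tag{5}$$

Here $v^a_{\cdot j}$ is a convex combination of the $u^b_{\cdot j}$ with $b\ne a$. The factor $\mu^a_j=\sum_b(w_{ab}P^a_j+w_{ba}P^b_j)/(C^a_jP^a_j)$ does not depend on $i$.

**Lemma 1** *Almost surely,*

$$\log c^a_{ij}(n)=(1+o(1))\sum_{t<n}g^a_{ij}(t)+O(1).$$

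*The same holds for $C^a_j$, with rate $\sum_ix^a_{ij}g^a_{ij}$. On the event $\sum_n c^a_{ij}(n)^{-2}<\infty$, the $o(1)$ can be omitted.*

**Proof:** For a count $c$, the variables $(c(t+1)-c(t))/c(t)$ sum to $\log c(n)+O(1)$. They have conditional means $g(t)$ and conditional variances at most $c(t)^{-2}$. Apply the two facts. ■

Thus, within one urn, if eventually $\phi_{ij}\le\alpha\phi_{kj}$, then $\log c_{ij}\le(\alpha+o(1))\log c_{kj}+O(1)$. Such comparisons are in the spirit of Beggs (2005) and Wechsler et al. (2025).

**Lemma 2** *Fix distinct meanings $\sigma(1),\dots,\sigma(j)$. Almost surely on the event that $x^a_{\sigma(l)l}\to1$ for all $a$ and $l\le j$, the following hold for all such $a,l$.*

*a) $C^a_l\ge\kappa n$.*

*b) If $k\in\{\sigma(1),\dots,\sigma(l-1)\}$, then $c^a_{kl}=n^{o(1)}$.*

*c) If $k\notin\{\sigma(1),\dots,\sigma(l)\}$, then $\alpha:=hp^a_k/p^a_{\sigma(l)}<1$ and $c^a_{kl}=n^{\alpha+o(1)}$.*

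**Proof:** On this event, $U^a_{kl}\to0$ for $k$ as in b), and $U^a_{kl}\to1$ otherwise. So $P^a_l\to p^a_{\sigma(l)}$ and $u^a_{\sigma(l)l}\to1$. By (4), $\pi^a_{\sigma(l)l}$ is bounded below in rounds of at least one parity. This gives a) and $\mu^a_l=O(1/n)$.

The ratio $\phi^a_{kl}/\phi^a_{\sigma(l)l}$ tends to $0$ in case b) and to $\alpha$ in case c). Lemma 1 gives the exponents, and $c^a_{kl}\le n+O(1)$ gives $\alpha\le1$.

We exclude $\alpha=1$ by induction on $l$. Strictness for the earlier urns gives $U^a_{kl}=1-O(n^{-\delta})$. If $\alpha=1$, then

$$\phi^a_{kl}-\phi^a_{\sigma(l)l}\ \ge\ hp^a_kU^a_{kl}-p^a_{\sigma(l)}=-O(n^{-\delta}),$$

and both counts are $n^{1+o(1)}$. By the last part of Lemma 1, $\log(c^a_{kl}/c^a_{\sigma(l)l})$ is bounded below. This contradicts $x^a_{kl}\to0$. ■

Let $f_n$ be the probability that a round played from the state at time $n$ ends in silence or a wrong guess, with the meeting probabilities averaged over the two parities.

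**Theorem 1** *For every community, $\mathbb P(E_\sigma)>0$ if and only if $h\,r(\sigma)<1$. Almost surely on $E_\sigma$, $f_n=n^{-(1-h\,r(\sigma))+o(1)}$.*

**Proof:** *Step 1: Necessity.* This is Lemma 2c) with $j=N$.

*Step 2: Sufficiency.* Suppose $h\,r(\sigma)<1$. Once all $c^a_{\sigma(j)j}>1$, put

$$W=\sum_{a,j}\ \sum_{i\ne\sigma(j)}\frac{c^a_{ij}}{c^a_{\sigma(j)j}-1}.$$

By continuity of (5), there are $\eta>0$ and $\alpha<1$ such that $W<\eta$ implies $\phi^a_{ij}\le\alpha\phi^a_{\sigma(j)j}$ for all $i\neq\sigma(j)$. A round adds at most one ball to any urn, so the expected change in a term of $W$ is exactly

$$\frac{c^a_{ij}}{c^a_{\sigma(j)j}-1}\big(g^a_{ij}-g^a_{\sigma(j)j}\big).$$

Hence $W$ is a nonnegative supermartingale until it reaches $\eta$.

A long initial run of correctly understood rounds following $\sigma$ has positive probability and makes $W<\eta/2$. By the maximal inequality, $W$ then stays below $\eta$ with probability at least $1/2$. On that event, for small $\eta$, (4) makes each $c^a_{\sigma(j)j}$ grow linearly. Lemma 1 bounds all other counts by $n^{\alpha+o(1)}$, so $E_\sigma$ occurs.

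*Step 3: The rate.* By Lemma 2, the largest $x^a_{ij}$ with $i\neq\sigma(j)$ is $n^{h\,r(\sigma)-1+o(1)}$, and $f_n$ is at most a constant times this.

For the lower bound, take $a$ and $j<l$ attaining $r(\sigma)$. As speaker, $a$ sends $j$ for $\sigma(l)$ with probability of order $x^a_{\sigma(l)j}$, and is then misunderstood with probability tending to 1. As hearer, $a$ misreads $j$ as $\sigma(l)$ with probability of the same order. At least one of these roles has positive probability. ■

**Theorem 2** *If $hp^a_{\sigma(j)}>p^a_{\sigma(l)}$ for all $a$ and all $j<l$, then $\mathbb P(E_\sigma)=1$.*

**Proof:** Suppose the urns before $j$ converge according to $\sigma$. By (5), for some $\alpha<1$ we eventually have $\phi^a_{ij}\le\alpha\phi^a_{\sigma(j)j}$ for all $i\ne\sigma(j)$. By Lemma 1, each agent's urn $j$ either stays bounded or converges to $\sigma(j)$. In both cases $\liminf P^a_j>0$. Since $h>0$, (4) shows that no urn $j$ stays bounded. Induction on $j$ finishes the proof. ■

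At $\varepsilon=0$, the hypothesis of Theorem 2 is exactly $r(\sigma)<1$.

**Theorem 3** *Let $m=2$, with priors $p$ and $q$. Then (3) holds, and:*

*a) If $\varepsilon>\varepsilon^*$, and the parameters are generic or $p=q$ or $\varepsilon\in\{0,1\}$, then a language emerges almost surely.*

*b) If the parameters are generic, each lexicon converges almost surely to a permutation matrix. The two limits differ almost surely when $\varepsilon\le\varepsilon^*$.*

**Theorem 4** *If $p^a_i=1/N$ for all $a,i$, $w_{ab}=1/(m(m-1))$ for all $a\ne b$, and $0<\varepsilon<1$, then a language emerges almost surely.*

The proofs need two more lemmas. The first uses the method of Łojasiewicz (1965); see Benaïm (2014) for its use in learning dynamics. For a polynomial $F$ on a product of simplices, write $F^a_i=\partial F/\partial x^a_i$ and $F^a=\sum_ix^a_iF^a_i$.

**Lemma 3** *Let $x(n)$ be a sequence in the product of simplices with*

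$$x^a_i(n+1)-x^a_i(n)=\frac{\theta^a_n}{n}\,x^a_i\,(F^a_i-F^a)+e^a_i(n),$$

*where the first term is evaluated at $x(n)$, $\kappa\le\theta^a_n\le1/\kappa$, and $\sum_{t\ge n}e(t)=O(n^{-\delta})$. Then $x(n)$ converges.*

**Proof:** Take $\delta\le1$. Let $G^2=\sum_{a,i}x^a_i(F^a_i-F^a)^2$ and $G_n=G(x(n))$. The sequence $\hat x(n)=x(n)+\sum_{t\ge n}e(t)$ has increments $O(G_n/n)$. Taylor's formula gives

$$F(\hat x(n+1))-F(\hat x(n))\ge\kappa G_n^2/n-O(n^{-1-\delta}).$$

For large $B$, the sequence $A_n=F(\hat x(n))-Bn^{-\delta}$ therefore eventually satisfies

$$A_{n+1}-A_n\ge\kappa(G_n^2+n^{-\delta})/n.$$

So $A_n$ increases to a limit $A$, and $F(x(n))\to A$.

The substitution $x^a_i=(s^a_i)^2$ makes $F$ a real analytic function on a product of spheres, with gradient norm $2G$. Łojasiewicz's inequality says that near any point $s_0$, an analytic function satisfies $|F-F(s_0)|^\beta=O(|\nabla F|)$ for some $\beta\in[1/2,1)$. By compactness, one such $\beta$ gives $|F-A|^\beta=O(G)$ wherever $F$ is close to $A$.

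Put $d_n=A-A_n>0$. Then $d_n^\beta=O\big((G_n^2+n^{-\delta})^{1/2}\big)$, and by concavity

$$d_n^{1-\beta}-d_{n+1}^{1-\beta}\ge(1-\beta)\,d_n^{-\beta}(d_n-d_{n+1})\ge\kappa G_n/n.$$

Hence $\sum G_n/n<\infty$, so $\hat x(n)$ and $x(n)$ converge. ■

The next lemma is of the type proved by Pemantle (1990) and Raimond and Tarrès (2023). We need it for whole neighborhoods, because equilibria need not be isolated. The idea of comparing two trajectories also appears in Jin, Ge, Netrapalli, Kakade, and Jordan (2017).

**Lemma 4** *Let $Z_n$ be a Markov chain in $\mathbb R^d$ with $Z_{n+1}=Z_n+(X_{n+1}-Z_n)/(n+1)$ and $X_n$ uniformly bounded. Suppose that, uniformly for $z$ near $z^*$, the conditional mean and covariance of $X_{n+1}$ given $Z_n=z$ are $H(z)+O(1/n)$ and $\Sigma(z)+O(1/n)$, with $H$ of class $C^1$ and $\Sigma$ continuous.*

*Let $J=DH(z^*)-I$, and let $E^0$ be the sum of its generalized eigenspaces with nonpositive real part. If the range of $\Sigma(z^*)$ is not contained in $E^0$, then $z^*$ has a neighborhood $V$ with $\mathbb P(Z_n\in V\text{ for all large }n)=0$.*

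**Proof:** *Step 1: A quadratic form.* Let $E^+$ be the complementary invariant subspace, and take $s>0$ below all real parts of eigenvalues on $E^+$. Lyapunov's equation gives positive definite forms $Q^+$ on $E^+$ and $Q^0$ on $E^0$ with

$$2Q^+(y,(J-s)y)=|y|^2,\qquad 2Q^0(y,(J-s)y)=-|y|^2.$$

Put $Q=\Lambda Q^+\oplus(-Q^0)$, with $\Lambda$ so large that $\operatorname{tr}(Q\Sigma(z^*))>0$. On a small ball $V$ about $z^*$ we then have $\operatorname{tr}(Q\Sigma(z))\ge\kappa$ and, writing $y=z-z'$,

$$2Q\big(y,\,H(z)-H(z')-y\big)\ge2sQ(y)+\kappa|y|^2.$$

*Step 2: Two copies.* Start two independent copies of the chain from the same state in $V$ at a large time $n_0$. Let $D_n$ be their difference, and $T$ the first time either leaves $V$. All constants below are deterministic and independent of $n_0$ and of the starting state. For $n<T$, expanding $Q(D_{n+1})$ gives

$$\mathbb E[Q(D_{n+1})\mid\mathcal F_n]\ge\Big(1+\frac{2s}{n+1}\Big)Q(D_n)+\kappa\Big(\frac{|D_n|^2}{n}+\frac1{n^2}\Big).$$

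The remainder $O(|D_n|/n^2+n^{-3})$ has been absorbed into the last term. Also, $Q(D_{n+1})$ differs from its conditional mean by $O(|D_n|/n+n^{-2})$. Set

$$\Pi_n=\prod_{t=n_0}^{n-1}\Big(1+\frac{2s}{t+1}\Big),\qquad Y_n=\frac{n_0Q(D_n)}{\Pi_n},\qquad a_n=\frac{n_0}{\Pi_{n+1}}\Big(\frac{|D_n|^2}n+\frac1{n^2}\Big).$$

Before $T$, the increment of $Y_n$ has conditional mean at least $\kappa a_n$. Its centered part is bounded and has conditional variance $O(a_n)$. So for a small fixed $\theta>0$,

$$\exp\Big(-\theta Y_{n\wedge T}+\frac{\theta\kappa}{2}\sum_{n_0\le t<n\wedge T}a_t\Big)$$

is a supermartingale starting at 1.

*Step 3: Escape.* On $\{T=\infty\}$ we have $Y_n\to0$, and $\sum_{n_0\le t<2n_0}a_t$ is at least a positive constant. By Fatou's lemma, $\mathbb P(T=\infty)\le b$ for a constant $b<1$. By independence, a single copy stays in $V$ forever with probability at most $\sqrt b$.

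Thus the event that $Z_t\in V$ for all $t\ge n_1$ has conditional probability at most $\sqrt b$ given $\mathcal F_n$, for all large $n$. By Lévy's zero–one law it is null. ■

**Proof of (3):** Call the right side $r_0$. Any $\sigma$ puts $i$ after $k$ or $k$ after $i$, so $r^*\ge r_0$.

Conversely, build $\sigma$ one entry at a time. Among the remaining meanings, let $i$ maximize $p$ and $k$ maximize $q$.

- If $i\ne k$, then $r_0\ge1$. Take $k$ next if $p_i/p_k\le r_0$. Otherwise $q_k/q_i\le r_0$, and we take $i$.
- If $i=k$, take it. For each other remaining $l$, we have $p_l/p_i=\min(p_l/p_i,q_i/q_l)\le r_0$, and likewise $q_l/q_i\le r_0$.

This gives $r(\sigma)\le r_0$. ■

**Proof of Theorems 3 and 4:** If $\varepsilon=0>\varepsilon^*$, there are no ties, so the parameters are generic. It therefore suffices to treat four cases:

- (A) two agents, generic parameters, $h>0$;
- (B) two agents, $h=0$;
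- (C) two agents, $p=q$, $0<h<1$;
- (D) the setting of Theorem 4.

We show by induction on $j$ that, almost surely, urn $j$ of each agent $a$ converges to a meaning $\sigma^a(j)$ that $a$ has not used before. The induction also asserts that the error is $O(n^{-\delta})$ and that $C^a_j/n$ has a positive limit. In (B), (C) and (D) it asserts that $\sigma^a(j)$ is the same for all agents, and in (B) that the error is at most $n^{-1+o(1)}$.

Assume this for the urns before $j$, and work on one of the finitely many events fixing their limits. Let $R^a$ be the set of meanings that $a$ has not yet used. We drop the index $j$. Then $U^a_i=\mathbf 1_{R^a}(i)+O(n^{-\delta})$.

*Step 1: $C^a\ge\kappa n$, and $c^a_i=n^{o(1)}$ for $i\notin R^a$.*

Let $h>0$. For $i\notin R^a$ and $k\in R^a$ we have $\phi^a_i/\phi^a_k\to0$, so $\log c^a_i=o(\log c^a_k)+O(1)$. Either the urn stays bounded or the share of $R^a$ in it tends to 1. In both cases $\liminf P^a>0$. Now (4) gives $C^a\ge\kappa n$, and the claim follows.

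Let $h=0$. Both agents receive the same balls, so $c^1-c^2$ is constant. A used meaning is reinforced only if the speaker carries it past the earlier urns, which has probability at most $n^{-1+o(1)}$. Its count is therefore $n^{o(1)}$.

At each time, let $k\in R^1=R^2$ have the largest count for agent 1. Then $x^1_k,x^2_k\ge n^{-o(1)}$, and the urn is reinforced with probability at least $\kappa x^1_kx^2_k$. Hence $C^a\ge n^{1-o(1)}$. This improves the bound to $x^1_k,x^2_k\ge\kappa$, and so $C^a\ge\kappa n$.

*Step 2: The urn has a potential.*

Define

$$K^{ab}_{ik}=p^a_i\,p^b_k\,(h+\varepsilon\mathbf 1_{i=k})\,\mathbf 1_{R^a}(i)\,\mathbf 1_{R^b}(k),\qquad F(x)=\sum_{a<b}(x^a)^{\mathsf T}K^{ab}x^b.$$

Substituting (1) into (4) gives

$$\pi^a_i=x^a_i\sum_{b\ne a}\Big(\frac{w_{ab}}{P^b}+\frac{w_{ba}}{P^a}\Big)\sum_kp^a_iU^a_i\,(h+\varepsilon\mathbf 1_{i=k})\,p^b_kU^b_k\,x^b_k.$$

For two agents, the factor in parentheses is the same for both. In (D) it is the same for all pairs up to $O(n^{-\delta})$, since $P^a=1/N+O(n^{-\delta})$ by Step 1. Therefore

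$$\pi^a_i=x^a_i\big(\lambda F^a_i+O(n^{-\delta})\big).\tag{6}$$

In (D), $\lambda=2N/(m(m-1))$. For two agents, $\lambda=w_{12}/\bar P^2+w_{21}/\bar P^1$, where $\bar P^a=\sum_{i\in R^a}p^a_ix^a_i$. By Step 1, $\lambda$ and every $F^a$ are eventually bounded above and away from zero.

*Step 3: The urn converges to an equilibrium.*

By (6), the increment of $x^a_i$ is

$$\frac{\lambda\,x^a_i(F^a_i-F^a)}{C^a+1}+O(n^{-1-\delta})+\eta^a_i(n),$$

where $\eta(n)=O(1/n)$ is a martingale difference. The series $\sum n^{1/3}\eta(n)$ converges, so summation by parts gives $\sum_{t\ge n}\eta(t)=O(n^{-1/3})$. By Lemma 3, $x(n)$ converges. From now on $x$ denotes the limit, and $S^a\subseteq R^a$ is the support of $x^a$.

The probabilities (6) converge along each parity, so $C^a/n$ has a positive limit. Comparing $c^a_i$ with $C^a$ in Lemma 1 gives

$$c^a_i(n)=n^{F^a_i/F^a+o(1)}.\tag{7}$$

Counts are at most $n+O(1)$, and $F^a$ is the $x^a$-average of the $F^a_i$. Hence

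$$F^a_i\le F^a\ \text{ for all }i,\ \text{ with equality on }S^a.\tag{8}$$

*Step 4: The limit is almost surely flat.*

Call $x$ *flat* if $(\xi^a)^{\mathsf T}K^{ab}\xi^b=0$ for all $a\ne b$ and all zero-sum vectors $\xi^a,\xi^b$ supported on $S^a,S^b$.

Let $Z_n$ list all counts in urns $1,\dots,j$ after $2n$ rounds, divided by $2n$. Later urns do not affect these counts, so $Z_n$ is a Markov chain. It has the form in Lemma 4, with $X_{n+1}$ equal to half the balls added in the next two rounds. The function $H$ is (4) averaged over parity. The covariance $\Sigma(z)$ is that obtained from two independent rounds played at the frozen state $z$.

The chain converges to a point $z^*=H(z^*)$. All urn totals and all $P^a_l$ with $l\le j$ are positive there, so $H$ and $\Sigma$ are smooth nearby. We verify the last hypothesis of Lemma 4 at each possible $z^*$ whose $x$ is not flat. Countably many of the resulting neighborhoods cover these points, which proves the step.

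Let $L$ be the space of vectors supported on the support of $z^*$. Near $z^*$, $H$ maps $L$ into $L$. So $JL\subseteq L$, and the range of $\Sigma(z^*)$ lies in $L$. On $L$ the earlier urns are pure and (6) holds with no error term. Under $\dot z=H(z)-z$, the composition of urn $j$ thus obeys

$$\dot x^a_i=\frac{\bar\lambda}{z^a}\,x^a_i(F^a_i-F^a).$$

Here $z^a$ is the urn's total and $\bar\lambda$ is the parity average of $\lambda$. At $z^*$ we have $z^a=\bar\lambda F^a$, and $F^a_i-F^a$ vanishes on $S^a$. The linearization is therefore an operator $A$ on the zero-sum vectors $\xi$ supported on the sets $S^a$, and $Dx(z^*)J=A\,Dx(z^*)$ on $L$. Differentiating gives

$$\langle A\xi,\zeta\rangle=\sum_{a\neq b}(\zeta^a)^{\mathsf T}K^{ab}\xi^b,\qquad\text{where}\quad\langle\xi,\zeta\rangle=\sum_aF^a\sum_{i\in S^a}\frac{\xi^a_i\zeta^a_i}{x^a_i}.$$

So $A$ is self-adjoint, with zero diagonal blocks and hence zero trace. It is nonzero because $x$ is not flat. Thus $A\zeta=\rho\zeta$ for some $\rho>0$ and $\zeta\ne0$.

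The functional $\ell(y)=\langle\zeta,Dx(z^*)y\rangle$ on $L$ satisfies $\ell(e^{tJ}y)=e^{\rho t}\ell(y)$. It therefore vanishes on $L\cap E^0$. It remains to show that the noise has positive variance under $\ell$.

Put $\beta^a_i=\zeta^a_i/x^a_i$. A round in which $a$ and $b$ add balls $i$ and $k$ to urn $j$ contributes $(\beta^a_i+\beta^b_k)/\bar\lambda$ to $\ell$. Other rounds contribute 0, and the mean contribution is 0. If the variance were 0, then $\beta^a_i=-\beta^b_k$ whenever $x^a_iK^{ab}_{ik}x^b_k>0$. This would give

$$\rho\langle\zeta,\zeta\rangle=\sum_{a\ne b}\sum_{i,k}x^a_iK^{ab}_{ik}x^b_k\,\beta^a_i\beta^b_k\le0,$$

a contradiction. So the range of $\Sigma(z^*)$ is not contained in $E^0$.

*Step 5: Flat equilibria are pure.*

For two agents write $K=K^{12}$. Flatness says that $K_{ik}=s_i+t_k$ on $S^1\times S^2$ for some numbers $s_i,t_k$. By (8), $K$ is then constant there, equal to $F>0$.

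*Case (A).* By genericity, the entries in any row or column of $K$ on $R^1\times R^2$ are distinct. So $S^1=\{i\}$ and $S^2=\{k\}$, and (8) is strict off the supports. Then (7) gives error $O(n^{-\delta})$.

If $R^1=R^2$ and $i\ne k$, strictness gives $K_{ik}>K_{kk}$ and $K_{ik}>K_{ii}$. These say $hp_i>p_k$ and $hq_k>q_i$, so $hr^*>1$ by (3). Hence, when $\varepsilon>\varepsilon^*$, the agents choose the same meaning at every stage.

*Case (B).* Here $K$ is diagonal, so $S^1=S^2=\{i\}$. All other $F^a_k$ vanish, and (7) gives error $n^{-1+o(1)}$.

*Case (C).* On $R^1=R^2$, the matrix $K=hpp^{\mathsf T}+\varepsilon\operatorname{diag}(p_i^2)$ is positive definite. By (8), both $(x^1)^{\mathsf T}Kx^1$ and $(x^2)^{\mathsf T}Kx^2$ are at most $(x^1)^{\mathsf T}Kx^2$. So $(x^1-x^2)^{\mathsf T}K(x^1-x^2)\le0$, and $x^1=x^2$. A positive definite matrix is constant on $S^1\times S^1$ only if $|S^1|=1$. Lemma 2 gives the error bound.

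*Case (D).* Let $s_i=\sum_bx^b_i$. By (8), every $i\in S^a$ maximizes $s_i-x^a_i$ over the unused meanings. Call an agent *mixed* if $|S^a|\ge2$, and *pure* otherwise.

Two mixed agents have disjoint supports. Indeed, if they shared $i$, then for other meanings $i',k'$ in their respective supports we would have $(e_i-e_{i'})\cdot(e_i-e_{k'})>0$, with $e_i$ the unit vectors. This contradicts flatness.

Suppose $a$ is mixed, with distinct $i,k\in S^a$. The common maximum $\nu=s_i-x^a_i=s_k-x^a_k$ is positive and comes only from pure agents. So some pure agent has meaning $i$. For that agent, $s_i-1<\nu<s_k$, contradicting (8). Thus all agents are pure.

Pure agents with different meanings $i,k$ would need $s_i-1\ge s_k$ and $s_k-1\ge s_i$, which is impossible. So all agents agree, and Lemma 2 gives the error bound.

This completes the induction. At $j=N$ we obtain Theorem 4, Theorem 3a) and the convergence in Theorem 3b). The last assertion of Theorem 3b) follows from Theorem 1. ■
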